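# Last-iterate rates for the underrelaxed block action projection method without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give rates for the last iterate of the method that alternates incremental (sub)gradient steps with sequential projections onto closed convex sets having a common point. The setting is a Hilbert space, the convex components are Lipschitz on bounded sets, and the iterates are assumed bounded. No regularity of the intersection is required. With steps $\lambda_k=(k+1)^{-1/2}$, the objective exceeds its optimal value by at most $O(k^{-1/2})$ when the gradients are Lipschitz, and by at most $O(k^{-1/2}\log^2k)$ without differentiability. The distance to each set is $O(k^{-1/4})$. In the worst case, no choice of steps improves the first rate, the second is within a logarithmic factor of the true order, and the third is attained.

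*Keywords:* projection methods; incremental subgradients; constrained optimization; last iterate

## 1. Introduction

We study the problem

$$\text{minimize } f(x):=\sum_{l=1}^m f_l(x)\quad\text{subject to}\quad x\in C:=\bigcap_{i=1}^n C_i \tag{1}$$

in a real Hilbert space $H$. The $f_l$ are convex and continuous, the $C_i$ are closed and convex, and $C\ne\emptyset$. We write $f^*$ for the optimal value, $X^*$ for the solution set, and $\rho(x):=\max_i d_{C_i}(x)$ for the infeasibility.

De Pierro and Helou Neto (2009) proposed the method (4) below, in which a sweep of underrelaxed gradient steps is followed by a sweep of projections. Their main theorem concerns differentiable $f_l$ on $\mathbb R^p$ and steps with

$$\lambda_k>0,\qquad\lambda_k\to0,\qquad\textstyle\sum_k\lambda_k=\infty. \tag{2}$$

It states that if $\{x_k\}$ is bounded and $X^*$ is nonempty and bounded, then $d_{X^*}(x_k)\to0$ and $f(x_k)\to f^*$. The proof uses compactness and gives no rate.

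Here we make that theorem quantitative for positive steps such that

$$\lambda_k\ \text{is nonincreasing and}\ (k+1)\lambda_k\ \text{is nondecreasing}. \tag{3}$$

This includes $\lambda_k=\lambda_0(k+1)^{-\alpha}$ for $0\le\alpha\le1$. Suppose that the iterates stay in a ball of radius $D$ about $y\in C$, and that the Lipschitz constants of the $f_l$ on this ball add up to $K$. We prove that

$$f(x_k)-f(y)+\frac{\rho(x_k)^2}{64n\lambda_k}\le \text{const}\cdot\Big(\frac{D^2}{k\lambda_k}+K^2\lambda_k\log^2k\Big)$$

for $k\ge k_n$, where the constant and $k_n$ depend only on $n$. When the gradients are Lipschitz, the logarithm moves to a term of order $\lambda_k^2$. The estimate needs no constraint qualification, finite dimension or boundedness of $X^*$.

The bound on the objective is one-sided, and it does not cover every sequence allowed by (2). We show that a uniform estimate needs restrictions of both kinds.

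Section 2 reviews earlier work. Section 3 rewrites the method as an inexact proximal iteration. Section 4 contains the estimate, its consequences and the lower bounds, and Section 5 lists open questions.

## 2. Sequential projections and rates of convergence

The theorem of De Pierro and Helou Neto was extended to nondifferentiable functions and more general operators by Helou Neto and De Pierro (2009), and to string averaging by Oliveira et al. (2016). Ogura and Yamada (2003) obtained a related finite-dimensional theorem for fixed point constraints. These results are asymptotic. In Hilbert space, Iiduka (2016) obtains optimality along a subsequence for objectives that are merely convex.

### 2.1. Known rates

For methods that visit one constraint at a time, the rates of Nedić (2011) and Wang and Bertsekas (2016) assume an error bound for the constraints. For merely convex objectives they concern averages of the iterates.

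Boţ et al. (2025) study bilevel problems in Hilbert space with a single inner function. They bound the outer objective at the last iterate under a Hölderian growth condition, and they give averaged or best-iterate bounds without geometric assumptions.

When the constraints are absent or are handled by one exact projection, the last iterate is well understood (Shamir and Zhang, 2013; Harvey et al., 2019; Zamani and Glineur, 2025). Cai and Diakonikolas (2024) treat incremental methods. We know of no last-iterate rate for the method (4) with arbitrary convex sets.

### 2.2. Rates without a descent function

The last-iterate arguments just cited compare the current point with earlier iterates. In (4) those iterates are infeasible. Moreover, a sweep of projections is in general not a descent step for any function; Baillon et al. (2012) give a precise result of this kind for three or more sets.

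We therefore compare the iterates with exact proximal orbits, restarted at geometrically spaced times before $k$. This follows Campanato's comparison method in elliptic regularity (see Giaquinta, 1983). Auxiliary trajectories also appear in the last-iterate analysis of Schliserman and Koren (2026).

The smoothing estimate that we need for exact orbits is modelled on two classical facts. These are the $1/t$ decay of the speed of convex gradient flows (Brezis, 1973) and its analogue for products of linear projections (see Badea and Seifert, 2016).

## 3. The underrelaxed method as an inexact proximal iteration

Let $P_i$ be the projection onto $C_i$. Given $x_0$, the method is

$$\begin{aligned}
x_{k,0}&:=x_k,\\
x_{k,l}&:=x_{k,l-1}-\lambda_kg_{k,l},\qquad g_{k,l}\in\partial f_l(x_{k,l-1}),\quad l=1,\dots,m,\\
x_{k+1}&:=Vx_{k,m},\qquad V:=P_n\cdots P_1 .
\end{aligned}\tag{4}$$

For $u\in H$ put $z_0=u$ and $z_i=P_iz_{i-1}$, and define the *residual*

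$$r(u):=(z_0-z_1,\dots,z_{n-1}-z_n)\in H^n .$$

We write $|\cdot|$ for the Hilbert norm of $H^n$. For $r\in H^n$ set $Sr:=r_1+\dots+r_n$ and $(Lr)_i:=r_1+\dots+r_i$. Then

$$\|Sr\|\le\sqrt n\,|r|,\qquad |Lr|\le n|r|,\qquad \langle r,Lr\rangle=\tfrac12|r|^2+\tfrac12\|Sr\|^2. \tag{5}$$

We have $Vu=u-Sr(u)$ and $z_i=u-(Lr(u))_i\in C_i$. Hence $\rho(u)\le\sqrt n\,|r(u)|$. Also $r(y)=0$ for $y\in C$.

**Lemma 1.** *For $u,u'\in H$ with residuals $r,r'$,*

$$\|Vu-Vu'\|^2+|r-r'|^2\le\|u-u'\|^2, \tag{6}$$

$$\langle Sr,u'-u\rangle\le\langle r,L(r'-r)\rangle. \tag{7}$$

**Proof:** Adding the firm nonexpansiveness inequalities of $P_1,\dots,P_n$ gives (6). Since $z_i'\in C_i$, we have $\langle r_i,z_i'-z_i\rangle\le0$. Substituting $z_i'-z_i=u'-u-(L(r'-r))_i$ and adding over $i$ gives (7). ∎

Call $u_q,\dots,u_k$ an *orbit with errors* $\delta_t\ge0$ if, for $q<t\le k$, there is a vector $v_t$ with

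$$u_t=Vu_{t-1}-\lambda_tv_t,\qquad f(z)\ge f(u_t)+\langle v_t,z-u_t\rangle-\delta_t\quad\text{for all }z\in H. \tag{8}$$

The orbit is *exact* if all $\delta_t=0$. Every point starts an exact orbit, given by $u_t=\operatorname{prox}_{\lambda_tf}(Vu_{t-1})$. The *displacement* of an orbit is

$$a_t:=Vu_{t-1}-Vu_t=\lambda_tv_t+Sr(u_t).$$

The next lemma reads an incremental sweep as one approximate subgradient step, as in Kiwiel (2004).

**Lemma 2.** *Suppose that the points $x_{t,l}$ lie in an open ball on which each $f_l$ is $K_l$-Lipschitz, and let $K=\sum_lK_l$. Then $u_t:=x_{t,m}$ satisfies $\|u_t-x_t\|\le\lambda_tK$, and it is an orbit with errors $\delta_t\le2K^2\lambda_t$. If each $\nabla f_l$ is $M_l$-Lipschitz on the ball and $M=\sum_lM_l$, then $\delta_t\le MK^2\lambda_t^2/2$.*

**Proof:** Since $\|g_{t,l}\|\le K_l$, we have $\|u_t-x_{t,l-1}\|\le\lambda_tK$ for every $l$. Adding the subgradient inequalities gives (8) with $v_t=\sum_lg_{t,l}$ and

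$$\delta_t=\sum_{l=1}^m\big[f_l(u_t)-f_l(x_{t,l-1})-\langle g_{t,l},u_t-x_{t,l-1}\rangle\big].$$

The $l$-th term is at most $2K_l\lambda_tK$. In the smooth case it is at most $M_l\lambda_t^2K^2/2$. ∎

**Remark.** If the $f_l$ are Lipschitz on bounded sets, which always holds in $\mathbb R^p$, such a ball exists whenever $\{x_k\}$ and $\{\lambda_k\}$ are bounded. In turn, $\{x_k\}$ is bounded if one of the sets $C_i$ is bounded. Proposition 2 of De Pierro and Helou Neto (2009) gives another sufficient condition.

## 4. Convergence rate analysis

We begin with two inequalities for orbits.

**Lemma 3.** *Let $(u_t)$ be an orbit with errors $\delta_t$. For every $z\in H$,*

$$\lambda_t\big(f(u_t)-f(z)\big)\le\langle a_t,u_t-z\rangle+\langle r(u_t),L(r(z)-r(u_t))\rangle+\lambda_t\delta_t. \tag{9}$$

*If $(w_t)$ is an exact orbit with the same steps, then*

$$\|u_t-w_t\|^2+|r(u_{t-1})-r(w_{t-1})|^2\le\|u_{t-1}-w_{t-1}\|^2+2\lambda_t\delta_t. \tag{10}$$

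**Proof:** For (9), substitute $\lambda_tv_t=a_t-Sr(u_t)$ in (8) and apply (7).

For (10), write $w_t=Vw_{t-1}-\lambda_tg_t$ with $g_t\in\partial f(w_t)$. Then $\langle v_t-g_t,u_t-w_t\rangle\ge-\delta_t$, so

$$\|Vu_{t-1}-Vw_{t-1}\|^2=\|u_t-w_t+\lambda_t(v_t-g_t)\|^2\ge\|u_t-w_t\|^2-2\lambda_t\delta_t.$$

Now apply (6). ∎

The following lemma says that an exact orbit moves slowly during the second half of its life.

**Lemma 4.** *There is $c_0\ge1$, depending only on $n$, with the following property. Let $w_q,\dots,w_k$ be an exact orbit of diameter $R$, with $\tau:=k-q\ge1$ and residuals $r_t:=r(w_t)$. Suppose that*

$$1\le\lambda_t/\lambda_{t+1}\le1+\eta\quad(q\le t<k),\qquad \eta\tau\le\frac1{100n^2},$$

*and put $\nu:=R/\sqrt\tau+\eta\tau|r_k|$. Then, for $k-\tau/2\le t\le k$,*

$$\sqrt\tau\,\|a_t\|\le c_0\nu,\qquad |r_t-r_k|\le c_0\nu,\qquad \sqrt\tau\,\|w_{t+1}-w_t\|\le c_0\nu\ \ (\text{if }t<k).$$

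**Proof:** Write $w_t=Vw_{t-1}-\lambda_tg_t$ with $g_t\in\partial f(w_t)$. For $q<t<k$ put $\Delta_t=w_{t+1}-w_t$ and $b_t=r_{t+1}-r_t$. Then

$$\Delta_t=-a_{t+1}+Sb_t=-a_t-(\lambda_{t+1}g_{t+1}-\lambda_tg_t). \tag{11}$$

We use $\lambda_{t+1}g_{t+1}=a_{t+1}-Sr_{t+1}$, the first equality in (11), and (7) with $u=w_{t+1}$, $u'=w_t$. This gives

$$\begin{aligned}
\lambda_{t+1}\langle g_{t+1},\Delta_t\rangle
&\le-\|a_{t+1}\|^2+\langle a_{t+1},Sb_t\rangle-\langle r_{t+1},Lb_t\rangle\\
&\le-\tfrac12\|a_{t+1}\|^2+\tfrac n2|b_t|^2-\langle r_{t+1},Lb_t\rangle .
\end{aligned}\tag{12}$$

The rest of the proof has three steps.

*1. The displacement is almost nonincreasing.* The second equality in (11) and the monotonicity of $\partial f$ give

$$\|\Delta_t\|^2\le\|a_t\|^2+2(\lambda_t-\lambda_{t+1})\langle g_{t+1},\Delta_t\rangle .$$

By (12), the last term is at most

$$\eta n|b_t|^2+2\eta n|r_{t+1}||b_t|\le\tfrac12|b_t|^2+4n^2\eta^2|r_{t+1}|^2 .$$

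By (6), $\|a_{t+1}\|^2+|b_t|^2\le\|\Delta_t\|^2$. Therefore

$$\|a_{t+1}\|^2+\tfrac12|b_t|^2\le\|a_t\|^2+4n^2\eta^2|r_{t+1}|^2 .$$

For $q<j\le k$ define

$$A_j=\max_{j\le t\le k}|r_t|,\qquad \zeta_j=4n^2\eta^2\tau A_j^2,\qquad E(t,t')=\sum_{s=t}^{t'-1}|b_s|^2 .$$

Summation and the Cauchy–Schwarz inequality give, for $j\le t\le t'\le k$,

$$\|a_{t'}\|^2+\tfrac12E(t,t')\le\|a_t\|^2+\zeta_j,\qquad |r_{t'}-r_t|^2\le(t'-t)E(t,t'). \tag{13}$$

In particular,

$$A_j^2\le2|r_k|^2+2\tau E(j,k)\le2|r_k|^2+4\tau\|a_j\|^2+16n^2(\eta\tau)^2A_j^2 .$$

The last coefficient is less than $1/2$, so $A_j^2\le4|r_k|^2+8\tau\|a_j\|^2$. With $\beta:=\eta^2\tau|r_k|^2$, this yields

$$\zeta_j\le16n^2\beta+\frac{\|a_j\|^2}{300n}. \tag{14}$$

*2. A closed loop of convexity inequalities gives a contraction.* Let $q<j<j'=j+\sigma\le k$ and $E=E(j,j')$. For $j\le t<j'$ put $\theta_t=\lambda_j/\lambda_{t+1}$, so that

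$$1\le\theta_t\le(1+\eta)^\sigma\le1+2\eta\sigma\le2 .$$

By convexity, $\lambda_j(f(w_{t+1})-f(w_t))$ is at most $\theta_t$ times the right side of (12). On the other hand, (9) gives

$$\lambda_j\big(f(w_j)-f(w_{j'})\big)\le R\|a_j\|+\sum_{t=j}^{j'-1}\langle r_j,Lb_t\rangle .$$

When we add all these inequalities, the values of $f$ cancel, and we obtain

$$\tfrac12\sum_{t=j}^{j'-1}\|a_{t+1}\|^2\le R\|a_j\|+nE+\sum_{t=j}^{j'-1}\langle r_j-\theta_tr_{t+1},Lb_t\rangle. \tag{15}$$

We have $|r_j-\theta_tr_{t+1}|\le2\sqrt{\sigma E}+2\eta\sigma A_j$ and $\sum_t|Lb_t|\le n\sqrt{\sigma E}$. So the last sum in (15) is at most

$$3n\sigma E+n\eta^2\sigma^2A_j^2\le3n\sigma E+\sigma\zeta_j/4 .$$

By (13), each $\|a_{t+1}\|^2$ in (15) is at least $\|a_{j'}\|^2-\zeta_j$, and $E\le2(\|a_j\|^2-\|a_{j'}\|^2+\zeta_j)$. Multiplying (15) by $2/\sigma$ and using $nE\le n\sigma E$, we get

$$(16n+1)\|a_{j'}\|^2\le16n\|a_j\|^2+\frac{2R\|a_j\|}{\sigma}+\big(16n+\tfrac32\big)\zeta_j .$$

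Since $2R\|a_j\|/\sigma\le\frac12\|a_j\|^2+2R^2/\sigma^2$, it follows that

$$\|a_{j'}\|^2\le\Big(1-\frac1{34n}\Big)\|a_j\|^2+\frac{R^2}{\sigma^2}+2\zeta_j .$$

Together with (14), this gives

$$\|a_{j+\sigma}\|^2\le\Big(1-\frac1{50n}\Big)\|a_j\|^2+\frac{R^2}{\sigma^2}+32n^2\beta. \tag{16}$$

*3. Iteration of the contraction.* For $1\le i\le\tau$ put $\mu_i=\|a_{q+i}\|^2-1600n^3\beta$. By (16),

$$\mu_i\le\Big(1-\frac1{50n}\Big)\mu_{i-\sigma}+\frac{R^2}{\sigma^2}\qquad(1\le\sigma<i).$$

Let $U=\max\{0,\max_i i^2\mu_i\}$ and $N=400n$.

If $i\le N$, then $i^2\mu_i\le N^2R^2$, because $\|a_t\|\le R$ by (6).

If $i>N$, take $\sigma=\lceil i/N\rceil\le2i/N$. Then $(i-\sigma)^2\ge i^2(1-\frac1{100n})$, and so

$$i^2\mu_i\le\Big(1-\frac1{100n}\Big)U+N^2R^2 .$$

The two cases give $U\le100nN^2R^2$.

Since $\tau\beta=(\eta\tau|r_k|)^2$, we conclude that $\tau\|a_t\|^2\le c\nu^2$ for $t\ge k-\tau/2$, with $c$ depending only on $n$. By (13) and (14) with $j=t$, a bound of the same form holds for $\tau E(t,k)$, and hence for $|r_t-r_k|^2$. Finally, (11) gives $\|\Delta_t\|\le\|a_{t+1}\|+\sqrt{nE(t,k)}$. ∎

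We now pass from exact orbits to orbits with errors. This is the central estimate of the paper.

**Proposition 1.** *There are $\varepsilon_n\in(0,1)$ and $c>0$, depending only on $n$, with the following property. Let $u_{k-\tau},\dots,u_k$, with $\tau\ge1$, be an orbit with errors $\delta_t$, and suppose that*

$$1\le\lambda_t/\lambda_{t+1}\le1+\varepsilon_n/\tau\qquad(k-\tau\le t<k).$$

*Let $y\in C$ satisfy $\|u_t-y\|\le D$ along the orbit, and put $\omega^2=2\max_{k-\tau<t\le k}\lambda_t\delta_t$. Then*

$$\lambda_k\big(f(u_k)-f(y)\big)+\tfrac1{32}|r(u_k)|^2\le c\Big(\frac{D^2}\tau+\omega^2\log^2(2\tau)\Big). \tag{17}$$

**Proof:** Write $\varepsilon=\varepsilon_n\le1/(100n^2)$, to be fixed at the end, and $\eta=\varepsilon/\tau$. The constants $c_1,c_2,c_3$ below depend on $n$ but not on $\varepsilon$.

Fix an integer $\Theta\ge4c_0^2$ and put $\tau_j=\Theta^j$. Let $J$ be the largest integer with $\tau_J\le\tau$. For $0\le j\le J$, let $w^j$ be the exact orbit that starts at time $k-\tau_j$ from the point $u_{k-\tau_j}$. Denote by $r^j_t,a^j_t,R_j,\nu_j$ its quantities in Lemma 4. Also put $w^{-1}_k=u_k$ and $r^{-1}_k=r(u_k)$, and define

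$$A=\max_{-1\le j\le J}|r^j_k|,\qquad Z=\frac D{\sqrt{\tau_J}}+(J+1)\omega,\qquad W=Z+\varepsilon A .$$

By (10), $\|u_t-w^j_t\|\le\omega\sqrt{\tau_j}$ for $k-\tau_j\le t\le k$. Thus, for $0\le j<J$, the exact orbits $w^j$ and $w^{j+1}$ are at distance at most $\omega\sqrt{\tau_{j+1}}$ at time $k-\tau_j$. Applying (10) to this pair, and (6) at time $k$, gives

$$\max_{k-\tau_j\le t\le k}\|w^j_t-w^{j+1}_t\|\le\omega\sqrt{\tau_{j+1}},\qquad \sum_{t=k-\tau_j}^k|r^j_t-r^{j+1}_t|^2\le\omega^2\tau_{j+1}. \tag{18}$$

*1. The diameters.* The interval $[k-\tau_j,k]$ lies in the second half of the life of $w^{j+1}$. Lemma 4 and (18) therefore give

$$R_j\le2\omega\sqrt{\tau_{j+1}}+\tau_j\,\frac{c_0\nu_{j+1}}{\sqrt{\tau_{j+1}}}.$$

By the choice of $\Theta$,

$$\nu_j\le\tfrac12\nu_{j+1}+2\sqrt\Theta\,\omega+\eta\tau_jA\qquad(0\le j<J).$$

For the longest orbit, $\nu_J\le2D/\sqrt{\tau_J}+2\omega+\eta\tau_JA$. Since $\eta\sum_j\tau_j\le2\varepsilon$, adding these inequalities gives

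$$\sum_{j=0}^J\nu_j\le4\sqrt\Theta\,W. \tag{19}$$

*2. The residuals.* Let $0\le j<J$. There are more than $\tau_j/2$ integers in $[k-\tau_j/2,k]$. By (18), one of them satisfies $|r^j_t-r^{j+1}_t|\le\sqrt{2\Theta}\,\omega$. Lemma 4, applied to both orbits, now gives

$$|r^j_k-r^{j+1}_k|\le\sqrt{2\Theta}\,\omega+c_0(\nu_j+\nu_{j+1}).$$

Also $|r^{-1}_k-r^0_k|\le\|u_k-w^0_k\|\le\omega$, by (6). With (19) we obtain

$$\Gamma:=\sum_{j=-1}^{J-1}|r^j_k-r^{j+1}_k|\le c_1W,\qquad A\le|r^J_k|+c_1W. \tag{20}$$

*3. The values.* For $0\le j<J$, apply (9) to $w^j$ with $z=w^{j+1}_k$. By Lemma 4 and (18),

$$\lambda_k\big(f(w^j_k)-f(w^{j+1}_k)\big)\le c_0\sqrt\Theta\,\omega\nu_j+nA\,|r^j_k-r^{j+1}_k| .$$

Since $w^0_{k-1}=u_{k-1}$, the displacement of $(u_t)$ at time $k$ differs from $a^0_k$ by $Vw^0_k-Vu_k$, which has norm at most $\omega$. So (9), applied to $(u_t)$ with $z=w^0_k$, gives

$$\lambda_k\big(f(u_k)-f(w^0_k)\big)\le(c_0\nu_0+\omega)\omega+nA\,|r^{-1}_k-r^0_k|+\tfrac12\omega^2 .$$

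Finally, apply (9) to $w^J$ with $z=y$. Since $r(y)=0$, (5) gives

$$\lambda_k\big(f(w^J_k)-f(y)\big)+\tfrac12|r^J_k|^2\le\|a^J_k\|\big(D+\omega\sqrt{\tau_J}\big)\le c_0\nu_JZ .$$

Add all these inequalities, and use (19), the bound on $\Gamma$ in (20), and $\omega\le Z\le W$. The result is

$$\lambda_k\big(f(u_k)-f(y)\big)+\tfrac12|r^J_k|^2\le c_2(Z+\varepsilon A)(Z+A). \tag{21}$$

Now fix $\varepsilon$ so small that $c_1\varepsilon\le1/2$ and $c_2\varepsilon\le1/64$. By (20), $A\le2|r^J_k|+2c_1Z$, and therefore

$$\tfrac12|r^J_k|^2\ge\frac{A^2}{16}-\frac{c_1^2Z^2}2 .$$

By Young's inequality, the right side of (21) is at most $A^2/32+c_3Z^2$. Hence

$$\lambda_k\big(f(u_k)-f(y)\big)+\frac{A^2}{32}\le\Big(c_3+\frac{c_1^2}2\Big)Z^2 .$$

This proves (17), because $|r(u_k)|\le A$, $\tau_J>\tau/\Theta$ and $J+1\le\log_2(2\tau)$. ∎

We can now state the main result.

**Theorem 1.** *There are constants $c_n$ and $k_n$, depending only on $n$, with the following property. Let the steps in (4) satisfy (3), let $k\ge k_n$, and let $y\in C$. Suppose that the points $x_{t,l}$, $t\le k$, lie in the open ball of radius $D$ about $y$, and that each $f_l$ is $K_l$-Lipschitz on this ball. Put $K=\sum_lK_l$ and*

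$$e_k=K^2\lambda_k\log^2k .$$

*If each $\nabla f_l$ is $M_l$-Lipschitz on the ball, one may instead put $e_k=MK^2\lambda_k^2\log^2k$, where $M=\sum_lM_l$. Then*

$$f(x_{k,m})-f(y)+\frac{\rho(x_{k,m})^2}{32n\lambda_k}\le c_n\Big(\frac{D^2}{k\lambda_k}+e_k\Big), \tag{22}$$

$$f(x_k)-f(y)+\frac{\rho(x_k)^2}{64n\lambda_k}\le B_k:=c_n\Big(\frac{D^2}{k\lambda_k}+e_k\Big)+2K^2\lambda_k . \tag{23}$$

*In particular, $f(x_k)-f(y)\le B_k$ and $\rho(x_k)^2\le64n\lambda_k(KD+B_k)$.*

**Proof:** Take $k_n=\lceil2/\varepsilon_n\rceil$ and $\tau=\lfloor\varepsilon_nk/2\rfloor$. Then $\tau\ge1$ and $\varepsilon_nk/4\le\tau\le k/2$. For $k-\tau\le t<k$, condition (3) gives

$$1\le\frac{\lambda_t}{\lambda_{t+1}}\le1+\frac1{t+1}\le1+\frac{\varepsilon_n}\tau,\qquad \lambda_t\le2\lambda_k .$$

So Proposition 1 applies to the orbit $u_t=x_{t,m}$ of Lemma 2. That lemma gives $\omega^2\le16K^2\lambda_k^2$ in general, and $\omega^2\le8MK^2\lambda_k^3$ in the smooth case. Dividing (17) by $\lambda_k$ and using $\rho(u_k)^2\le n|r(u_k)|^2$ gives (22).

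Since $\|x_k-u_k\|\le\lambda_kK$, we have

$$f(x_k)\le f(u_k)+K^2\lambda_k,\qquad \rho(x_k)^2\le2\rho(u_k)^2+2K^2\lambda_k^2 .$$

This gives (23). The last assertion follows from $f(x_k)-f(y)\ge-KD$. ∎

The next corollary recovers the qualitative conclusions for these steps. It also shows that an error bound, when one is available, makes the estimate two-sided.

**Corollary 1.** *Let the $f_l$ be Lipschitz on bounded sets and let $\{x_k\}$ be bounded. Suppose that (3) holds, $k\lambda_k\to\infty$ and $\lambda_k\log^2k\to0$.*

*(a) The set $X^*$ is nonempty and contains every weak cluster point of $\{x_k\}$, and $f(x_k)\to f^*$. If $H=\mathbb R^p$, then $d_{X^*}(x_k)\to0$.*

*(b) If $\lambda_k=(k+1)^{-1/2}$, then $\rho(x_k)=O(k^{-1/4})$ and $f(x_k)-f^*\le O(k^{-1/2}\log^2k)$. If the gradients are Lipschitz on bounded sets, then $f(x_k)-f^*\le O(k^{-1/2})$.*

*(c) Let $y\in X^*$, and suppose that $d_C\le\kappa\rho^\gamma$ on the ball of Theorem 1, with $0<\gamma\le1$. Then*

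$$|f(x_k)-f^*|+d_C(x_k)=O\big(B_k+\lambda_k^{\gamma/(2-\gamma)}\big).$$

*For $\gamma<1$ and $\lambda_k=(k+1)^{-1+\gamma/2}$, this is $O(k^{-\gamma/2})$.*

**Proof:** (a) Theorem 1 applies to every $y\in C$, with $B_k\to0$. Hence $\rho(x_k)\to0$ and $\limsup f(x_k)\le f^*$. Both $\rho$ and $f$ are weakly lower semicontinuous. So every weak cluster point lies in $X^*$, and $\liminf f(x_k)\ge f^*$. In $\mathbb R^p$, weak cluster points are cluster points in norm.

(b) Take $y\in X^*$ in Theorem 1.

(c) The projection of $x_k$ onto $C$ lies in the same ball. Hence

$$f^*-f(x_k)\le Kd_C(x_k)\le K\kappa\rho(x_k)^\gamma .$$

By Young's inequality,

$$K\kappa\rho(x_k)^\gamma\le\frac{\rho(x_k)^2}{128n\lambda_k}+O\big(\lambda_k^{\gamma/(2-\gamma)}\big).$$

Substitution in (23) gives $\rho(x_k)^2/\lambda_k=O(B_k+\lambda_k^{\gamma/(2-\gamma)})$. The same order then bounds $\rho(x_k)^\gamma$, and the assertion follows. ∎

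Error bounds as in (c) hold for sets in $\mathbb R^p$ defined by convex polynomial inequalities (Borwein et al., 2014).

We finish by testing Theorem 1 on linear objectives in the plane.

**Proposition 2.** *Let $K,D>0$ and $k\ge1$, and let the steps be positive. Each statement below holds for some problem in $\mathbb R^2$ with $m=1$, $n=2$, a linear $K$-Lipschitz objective, $0\in X^*$, and $\|x_t\|\le D$ for $t\le k$.*

*(a) Whatever the steps, $f(x_k)-f^*\ge KD/(6\sqrt k)$.*

*(b) If $K\lambda_{k-1}\le2D$, then $f(x_k)-f^*\ge K^2\lambda_{k-1}/8$.*

*(c) If $\Lambda:=\sum_{t<k}\lambda_t\ge D/(2K)$, then $f(x_k)-f^*=D^2/(4\Lambda)$.*

*(d) If the steps are nonincreasing and $K\lambda_k\le D$, then $\rho(x_k)^2\ge KD\lambda_k/2$ and $f(x_k)-f^*=-KD$.*

**Proof:** Denote the coordinates by $\xi_1,\xi_2$.

For (a) and (b), let $0<\theta<\pi/4$ and $e_\pm=(\cos\theta,\pm\sin\theta)$. Take the segments $C_1=[0,D]e_-$ and $C_2=[0,D]e_+$, with $f=K\xi_2$ and $x_0=De_+$. Then $C=\{0\}$ and $x_t=s_te_+$, where

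$$s_{t+1}=\cos2\theta\cdot\min\{D,\ s_t\cos2\theta+K\lambda_t\sin\theta\},\qquad f(x_t)=Ks_t\sin\theta .$$

If $\sin^2\theta=1/(8k)$, then $s_k\ge D(1-\frac1{4k})^{2k}\ge D/2$, which proves (a). If $\theta=\pi/6$, then $s_k\ge K\lambda_{k-1}/4$, which proves (b).

For (c), take $C_1=C_2=[0,D]\times\{0\}$, $f=D\xi_1/(2\Lambda)$ and $x_0=(D,0)$. Then $x_k=(D/2,0)$.

For (d), let $C_1$ be a line through the origin whose angle $\theta$ with the first axis satisfies $\cos^2\theta=D/(D+K\lambda_k)$. Take $C_2=[0,D]\times\{0\}$, $f=-K\xi_1$ and $x_0=(D,0)$. Then $C=\{0\}$. For $t\le k$ we have $(D+K\lambda_t)\cos^2\theta\ge D$, so the iterates stay at $x_0$. Finally, $\rho(x_0)^2=D^2\sin^2\theta\ge KD\lambda_k/2$. ∎

Thus, for $\lambda_k=\lambda_0(k+1)^{-\alpha}$ with $0<\alpha<1$, the terms $D^2/(k\lambda_k)$ and $K^2\lambda_k$ in (23) are both necessary, and so is the order $\sqrt{\lambda_k}$ of the infeasibility. Part (a) shows that no steps improve the worst-case rate $k^{-1/2}$. Part (d) rules out a uniform two-sided estimate.

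For nondifferentiable objectives and steps of order $k^{-1/2}$, Harvey et al. (2019) proved a worst-case lower bound of order $k^{-1/2}\log k$, with a single ball as the constraint. In that case Theorem 1 is therefore within one logarithm of the true order.

**Remark.** Some control of the ratio of consecutive steps is also needed. In $\mathbb R^3$ take

$$f=2\xi_1-\xi_2,\qquad C_1=\{\theta(\xi_2-\xi_1)\le\xi_3\},\qquad C_2=\{\xi_1\ge0,\ \xi_2\le1,\ \xi_3=0\},$$

so that $f^*=0$. Put $\beta=\theta^2/(1+2\theta^2)$. At a point with $\xi_3=0$ and $\xi_2>\xi_1$, the map $P_1$ adds $\beta(\xi_2-\xi_1)$ to $\xi_1$ and subtracts it from $\xi_2$.

Given any $\bar\lambda>0$, choose $\theta>0$ with $\beta(1+3\bar\lambda)\le\bar\lambda$. The point $x_0=(0,1,0)$ is then fixed for as long as $\lambda_t=\bar\lambda$. With zero steps, the iterates converge from $x_0$ to $(\frac12,\frac12,0)$, where $f=\frac12$.

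By continuity, a sufficiently sharp drop of the step produces $f(x_k)-f^*\ge\frac14$ at a later time $k$, with $\|x_t\|\le2$ for $t\le k$. This happens however small $\bar\lambda$ is and however large the sum of the earlier steps.

## 5. Concluding remarks and open questions

For steps satisfying (3), bounded runs of the underrelaxed block action method admit a last-iterate estimate that does not depend on the dimension or on how the constraint sets meet. Proposition 1 uses only (8). It therefore also applies to any other sweep that produces an approximate subgradient at its end point.

Three questions remain open here. The first is whether the correct power of the logarithm for nondifferentiable objectives is one or two. The second is the best dependence of $c_n$ on $n$, which we have not tried to optimize. The third is whether the estimate survives when the order of the sets changes between sweeps; the proof of Lemma 4 uses the same order in every sweep.
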